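# Cross-World Prediction Intervals under Additive Latent Structure: The Logarithmic Price of Not Assuming Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodik, Huang and Yu (2025) shorten prediction intervals for individual treatment effects (ITEs) by specifying the correlation $\rho$ between potential outcomes. Their optimality result also assumes joint Gaussianity. We determine the price of dropping this assumption in the additive latent model that they use to interpret $\rho$, when the means, the variances and $\rho\in(0,1)$ are known. In this model, exactly Gaussian arms force a Gaussian joint law, so a normality check might seem enough. We show that, with $n$ observations per arm, the best marginally valid interval is longer than the oracle interval on Gaussian data by a relative amount of exact order $1/\log n$. For equal variances and $\rho$ bounded away from zero, the order is
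$$\min\Big\{1,\ \frac{\log^2\big(e/(1-\rho)\big)}{(1-\rho)\log n}\Big\},$$
uniformly in $\rho$. Training-conditional validity costs the square root of these quantities in median length. In an explicit example with $\rho\approx0.97$, the oracle 90% interval covers 72% of effects, although $10^8$ observations are almost indistinguishable from Gaussian ones. We also obtain the sharp dependence on the variance of the smaller summand in Sapogov's stability bound for Cramér's theorem.

## 1 Introduction

An experiment reveals the distribution of each potential outcome, $Y(0)$ and $Y(1)$, but not their dependence. A prediction interval for the ITE $\Delta=Y(1)-Y(0)$ must therefore allow for every dependence structure, or restrict it by assumption.

Bodik, Huang and Yu (2025), henceforth BHY, ask a domain expert for one number, $\rho=\operatorname{cor}(Y(0),Y(1))$. With perfectly estimated Gaussian inputs, their $CW(\rho)$ interval is
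$$\mathbb E\Delta\pm z\cdot\operatorname{sd}(\Delta),\qquad z=\Phi^{-1}(1-\alpha/2).\tag{1}$$
Their Theorem 1 shows that it is the shortest valid set when $(Y(0),Y(1))$ is jointly Gaussian. Their coverage guarantee for $|\rho|<1$ makes the same assumption, although their simulations suggest some robustness to it.

Joint Gaussianity is a second cross-world assumption, and one would like to replace it by something that data can check. The natural setting for this is the model that BHY offer as an aid for choosing $\rho$ (their Section 2.3.1).

**Definition 1 (Additive latent structure).** The centered potential outcomes satisfy
$$Y(0)=H+\varepsilon_0,\qquad Y(1)=H+\varepsilon_1,\tag{2}$$
where $H,\varepsilon_0,\varepsilon_1$ are independent and centered, with finite variances.

In a tutoring trial, for example, $H$ could be a pupil's ability and $\varepsilon_t$ the pupil's response to teaching method $t$. Cramér (1936) proved that independent summands of a Gaussian variable are Gaussian. Under (2), Gaussian arms therefore imply joint Gaussianity, and (1) is exact. The assumption is now checkable in principle. We ask how much data the check needs.

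**Our contributions**, all for known means and variances, are as follows.

- We find the order of the smallest excess length, at the Gaussian law, of an interval valid throughout (2). For fixed parameters with $0<\rho<1$, it is $1/\log n$ for marginal validity and $1/\sqrt{\log n}$ for training-conditional validity.
- For equal variances we find the order uniformly as $\rho\to1$. The relative price is highest where $CW(\rho)$ promises the largest gain.
- We give explicit distributions under which (1) undercovers badly, while the arms look Gaussian at realistic sample sizes.
- We sharpen the classical stability bound for Cramér's theorem, and show that the new bound is optimal for the summand of smaller variance.

**Outline.** Section 2 sets up the problem and reviews earlier work. Section 3 constructs the hard distributions and the intervals. Section 4 states the main theorems, and Section 5 gives numerical examples. The Appendix contains all proofs.

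## 2 The Latent-Structure Model

### 2.1 Notation and preliminaries

Fix $\alpha\in(0,1/2)$. We write $\phi$, $\Phi$ and $\gamma$ for the standard Gaussian density, distribution function and measure. The Kolmogorov and total variation distances are $d_K$ and $d_{TV}$, and $|I|$ is the length of an interval $I$.

Since the means and variances are known, we may center, rescale and relabel so that $\operatorname{Var}Y(1)=1$ and $\operatorname{Var}Y(0)=\sigma^2\le1$. Let $\mathcal M(\sigma,\rho)$ be the set of laws (2) with these variances and correlation $\rho$. Then $\operatorname{Var}H=\rho\sigma$, which forces $0\le\rho\le\sigma$. We assume $0<\rho\le\sigma$ and $\rho<1$, and put
$$v=\operatorname{Var}\varepsilon_1=1-\rho\sigma,\qquad s^2=\operatorname{Var}\Delta=2v-(1-\sigma^2)\in[v,2v].$$
Let $G$ be the Gaussian member of $\mathcal M(\sigma,\rho)$. Interval (1) is $[-zs,zs]$. If $\rho$ is only a lower bound, the relevant class is $\mathcal M^+(\sigma,\rho)=\bigcup_{\rho\le\rho'\le\sigma}\mathcal M(\sigma,\rho')$.

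We observe $n$ independent outcomes from each arm. A procedure returns an interval $\hat C$, possibly using independent randomization. For a new unit, the procedure is

- **marginally valid** if $\mathbb P(\Delta\in\hat C)\ge1-\alpha$ under every law in the class;
- **training-conditionally valid** (Vovk, 2012) if, under every law in the class, $\mathbb P(\Delta\in\hat C\mid\hat C)\ge1-\alpha$ with probability at least $0.95$.

We study
$$\mathcal E_n=\inf\frac{\mathbb E_G|\hat C|}{2zs}-1,\qquad \mathcal E^{\rm tc}_n=\inf\frac{\operatorname{median}_G|\hat C|}{2zs}-1,$$
where the infima run over procedures valid on $\mathcal M(\sigma,\rho)$ in the respective sense. The second definition uses the median because such a procedure could lower its mean length by occasionally returning the empty set.

The results on marginal validity also cover the model $Y(t)=\mu_t(X)+H+\varepsilon_t$, with known $\mu_t$ and covariates $X$ independent of the noise. After $\mu_t(X)$ is subtracted, the covariates act only as randomization.

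### 2.2 Connection with existing literature

Lei and Candès (2021) and Kivaranovic et al. (2020) construct conformal ITE intervals. Zhang and Richardson (2025) study what the two marginal laws alone imply, and Tao, Zhou and Yang (2026) prove impossibility results for distribution-free ITE prediction. Chernozhukov, Wüthrich and Zhu (2023), BHY and Bodik (2026) use $\rho$ to restrict the dependence. Factor models for potential outcomes appear in Carneiro, Hansen and Heckman (2003). Like Lee and Barber (2021), we bound length at a benign distribution by requiring validity at distributions that are hard to tell from it. Our main lower bounds hold at a law where the ITE distribution is point identified.

The stability of Cramér's theorem has its own literature. Suppose that $X_1,X_2$ are independent and centered, with
$$\operatorname{Var}X_1=v,\qquad\operatorname{Var}X_2=1-v,\qquad d_K(X_1+X_2,\Phi)\le\delta<1.\tag{3}$$
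For fixed $v$, Sapogov bounded the distance of $X_1$ from normality by a multiple of $1/\sqrt{\log(1/\delta)}$, and Maloshevskii showed that this order is sharp. Senatov, Shiganov, and Chistyakov and Golinskii improved the dependence on $v$. We know these works through Bobkov, Chistyakov and Götze (2016), whose Theorem 2.3 gives
$$d_K(X_1/\sqrt v,\Phi)\le C\,\frac{\min\{v^{-1/4},\ \log\log(e^e/\delta)\}}{\sqrt{v\log(1/\delta)}}.\tag{4}$$

These results suggest the rate $1/\sqrt{\log n}$, which we confirm for training-conditional validity. They do not give the marginal rate. Our upper bounds use a reflection argument due to Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021).

### 2.3 Correlation alone is not enough

Some structure such as (2) is needed, even when both arms are known to be exactly Gaussian.

**Proposition 1 (Gaussian arms, unrestricted coupling).** *Let $s^2=2(1-\rho)>0$, and suppose that $x\phi(x/2)\ge3\alpha$ for some $x\ge s/\sqrt\alpha$. Require marginal validity over all laws with $N(0,1)$ marginals and correlation $\rho$. Then, for every $n$, the smallest expected length is $2/(3z\sqrt\alpha)$ times the length of (1).*

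For $\alpha=0.1$, the condition holds with $x=3.5$ whenever $\rho\ge0.39$, and the factor is $1.28$.

## 3 Constructing Hard Distributions and Valid Intervals

### 3.1 Hiding a Poisson variable inside a Gaussian one

A Gaussian variable has no Poisson summand. However, dividing the two Laplace transforms gives a signed density that stays positive until far into the right tail. Removing that tail gives an almost exact decomposition.

**Lemma 1 (Approximate Poisson summand).** *Let $0<v<1$, $J>0$ and $\lambda=v/J^2$. Let $\varepsilon=J(N-\lambda)$ with $N\sim\mathrm{Poisson}(\lambda)$. Put*
$$L=\log\frac1v-1+v,\qquad\theta=\frac LJ,\qquad \eta=\frac{\exp\{-\theta^2/2-\lambda(e^L-1-L)\}}{\theta\sqrt{2\pi(1-e^{v-1})}}.$$
*The function*
$$g(x)=e^\lambda\sum_{k\ge0}\frac{(-\lambda)^k}{k!}\,\phi(x-\lambda J-kJ)$$
*is positive on $(-\infty,\theta]$. If $H$ is independent of $\varepsilon$ and has density proportional to $g\mathbf 1_{(-\infty,\theta]}$, then*
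$$d_{TV}\big(H+\varepsilon,N(0,1)\big)\le\eta.$$
*If also $\theta\ge1$ and $\theta^2\eta\le1/2$, then $|\mathbb EH|+|\operatorname{Var}H-(1-v)|\le C\theta^2\eta$ for an absolute constant $C$.*

Take $\varepsilon_0,\varepsilon_1$ to be independent copies of $\varepsilon$. Both arms then look Gaussian, but $H$ cancels in $\Delta$, which lies on the lattice $J\mathbb Z$. An interval that ends just short of lattice points loses coverage.

### 3.2 Jittered $CW(\rho)$ intervals

A small random shift prevents the endpoints from being aligned with a lattice. This is the idea of dithering in signal quantization. Let $U$ be independent of everything else, with density
$$\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4.$$
It is symmetric, has variance $12$, and its characteristic function vanishes outside $[-1,1]$. Define
$$\beta=\min\Big\{1,\ \frac{\log(e/v)}{\sqrt{v\log n}}\Big\}.$$

**Definition 2 (Jittered and widened intervals).** Let $A_1,A_2,\beta_0$ be the constants, depending only on $\alpha$, chosen in Appendix A.5. The data *pass* if $\beta\le\beta_0$ and, in each arm, the empirical distribution is within Kolmogorov distance $n^{-1/4}/2$ of that arm's law under $G$. In that case, set
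$$\hat C^{\rm m}=sA_1\beta U\pm s(z+A_2\beta^2),\qquad \hat C^{\rm tc}=0\pm s(z+A_2\beta).$$
Otherwise, both procedures return the Chebyshev interval $0\pm s\sqrt{2/\alpha}$.

The constants are large. These intervals serve to show that the lower bounds are tight in order.

## 4 Theoretical Guarantees

**Theorem 1 (Optimal excess length).** *In each part, $n\ge n_0$, and the positive constants $c,C,n_0$ depend only on the listed quantities.*

**(a) Upper bounds** *(constants depend on $\alpha$). For all admissible $\sigma$ and $\rho$,*
$$\mathcal E_n\le C\beta^2,\qquad\mathcal E_n^{\rm tc}\le C\beta.$$
*These bounds are attained by $\hat C^{\rm m}$ and $\hat C^{\rm tc}$, which are valid in the respective senses on all of $\mathcal M^+(\sigma,\rho)$.*

**(b) Equal variances** *(constants depend on $\alpha$ and $\rho_0\in(0,1)$). If $\sigma=1$ and $\rho_0\le\rho<1$, so that $v=1-\rho$, then*
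$$\mathcal E_n\ge c\beta^2,\qquad\mathcal E_n^{\rm tc}\ge c\beta.$$

**(c) Arbitrary fixed variances** *(constants depend on $\alpha,\sigma,\rho$). For all admissible $\sigma$ and $\rho$,*
$$\mathcal E_n\ge\frac c{\log n},\qquad\mathcal E_n^{\rm tc}\ge\frac c{\sqrt{\log n}}.$$

So under (2), the oracle length of BHY can be reached at $G$ without assuming Gaussianity, but only logarithmically fast. In the setting of (b), the sample size needed to bring $\mathcal E_n$ below a small target $x$ is
$$n=\exp\Big\{\Theta\Big(\frac{\log^2(e/(1-\rho))}{(1-\rho)\,x}\Big)\Big\}.$$
The lower bounds apply to every interval procedure, including those that estimate the means and variances. Knowing $\rho$ exactly gives the same order as knowing it as a lower bound.

The same tools settle the dependence on $v$ in (4).

**Theorem 2 (Sharp form of Sapogov's bound).** *There are absolute constants $c,C,\delta_0>0$ with the following properties. For every $v\in(0,1)$, condition (3) implies*
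$$d_K(X_1/\sqrt v,\Phi)\le C\min\Big\{1,\ \frac{\log(e/v)}{\sqrt{v\log(1/\delta)}}\Big\}.$$
*For every $v\in(0,1/2]$ and $0<\delta\le\delta_0$, some pair satisfying (3) obeys the reverse inequality with $c$ in place of $C$.*

This has the same order as (4) when $v$ is fixed or is a negative power of $\log(1/\delta)$. It is of strictly smaller order when $v\to0$ with $\log(1/v)=o(\log\log(1/\delta))$.

## 5 Numerical Examples

Lemma 1 is explicit, so no simulation is needed. Take $\alpha=0.1$, $v=1-\rho$, and independent Poisson errors in the two arms, so that $\Delta=J(N_1-N_0)$.

| $\rho$ | $J$ | Half-width of (1) | Coverage of (1) | $\eta$ at most | Total sample $2n$ | $2n\eta$ at most |
|---|---|---|---|---|---|---|
| 0.90 | 0.37 | 0.736 | 0.811 | $3.1\cdot10^{-5}$ | $2000$ | 0.062 |
| 0.97 | 0.41 | 0.403 | 0.722 | $8\cdot10^{-11}$ | $10^8$ | 0.008 |

The two coverages are $\mathbb P(|N_1-N_0|\le1)$ and $\mathbb P(N_1=N_0)$. By (6) below, the arm means, arm variances and correlation are within $10^{-3}$ of $0$, $1$ and $\rho$.

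The last column bounds the amount by which the power of any normality test can exceed its level. The first row has the sample size of BHY's main simulations. Both correlations are close to values that they report for measured cross-over data.

## 6 Conclusion and Future Research

Joint Gaussianity contributes to the short length of $CW(\rho)$ intervals in a way that the correlation does not replace. Without further structure, dropping it can cost a constant factor at every sample size. Under additive latent structure, with known means and variances and $0<\rho<1$, the cost vanishes only logarithmically. Gaussianity should therefore be argued from domain knowledge along with $\rho$, because normal-looking residuals are weak evidence for it.

We have not determined sharp constants. The uniform rates as $\rho\to0$, and for unequal variances, also remain open.

## Appendix A: Proofs

Sections A.1 and A.2 prove Proposition 1 and Lemma 1. Section A.3 proves the lower bounds in Theorem 1. Section A.4 proves a stability lemma, from which A.5 and A.6 derive Theorem 1(a) and Theorem 2. The constants $c,C$ may change from line to line.

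### A.1 Proof of Proposition 1

Put $a=s/\sqrt\alpha$ and $w=(a/x)^2\le1$. On $[-a/2,a/2]$, the $N(0,w)$ density is at least $x\phi(x/2)/a\ge3\alpha/a$. So $W\sim N(0,w)$ is a mixture in which the uniform law on this interval has weight $3\alpha$. Let $W'=-W$ on that component and $W'=W$ otherwise. With an independent $Z\sim N(0,1-w)$, set $Y(0)=Z+W$ and $Y(1)=Z+W'$.

Both arms are $N(0,1)$. The effect $\Delta$ is uniform on $[-a,a]$ with probability $3\alpha$, and zero otherwise. Hence $\operatorname{Var}\Delta=\alpha a^2=s^2$, and the correlation is $\rho$. The data have the same law throughout the class, and validity requires
$$1-\alpha\le1-3\alpha+3\alpha\,\mathbb E|\hat C|/(2a).$$
Thus $\mathbb E|\hat C|\ge4a/3$.

Conversely, let $V$ be uniform on $[0,1]$. The interval $[-a\sqrt V,a\sqrt V]$ has expected length $4a/3$. It misses with probability $\mathbb P(V<\Delta^2/a^2)\le s^2/a^2=\alpha$. This is the randomized Chebyshev inequality of Ramdas and Manole (2023). ∎

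### A.2 Proof of Lemma 1

**Step 1: positivity.** Let $q=e^{-J^2}$ and $F(w)=\sum_{k\ge0}(-w)^kq^{k(k-1)/2}/k!$. Then
$$g(x)=e^\lambda\phi(x-\lambda J)\,F\big(\lambda e^{Jx-v-J^2/2}\big),\qquad F'(w)=-F(qw),\qquad F(0)=1.$$
We use the standard non-oscillation argument for delay equations. Let $w_1\in(0,\infty]$ be the first point at which $F(qw)=eF(w)$. Up to $w_1$ we have $F'\ge-eF$, so $e^{ew}F(w)$ is nondecreasing and $F>0$. If $w_1$ is finite, then
$$eF(w_1)=F(qw_1)\le e^{e(1-q)w_1}F(w_1).$$
Hence $w_1\ge1/(e(1-q))\ge1/(eJ^2)$. For $x\le\theta$, the argument of $F$ is less than $\lambda e^{L-v}=1/(eJ^2)$. So $g(x)>0$.

**Step 2: the tail.** Termwise integration gives, for all complex $\zeta$,
$$M(\zeta):=\int e^{\zeta x}g(x)\,dx=\exp\{\zeta^2/2-\lambda(e^{J\zeta}-1-J\zeta)\}=\frac{e^{\zeta^2/2}}{\mathbb Ee^{\zeta\varepsilon}}.\tag{5}$$
Therefore $g$ convolved with the law of $\varepsilon$ is $\phi$. The moments of $g$ of orders $0,1,2$ are $1,0,1-v$.

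Since $\lambda J^2e^L=e^{v-1}$, for real $u$ we have
$$|M(\theta+iu)|=M(\theta)\,e^{-u^2/2+\lambda e^L(1-\cos Ju)}\le M(\theta)\,e^{-(1-e^{v-1})u^2/2}.$$
Fourier inversion of $e^{\theta x}g(x)$ now gives
$$|g(x)|\le\eta\,\theta e^{-\theta(x-\theta)}.\tag{6}$$

**Step 3: truncation.** By (6), $\int_\theta^\infty|g|\le\eta$, so the normalizing constant of $H$ is within $\eta$ of $1$. The density of $H$ is thus within $2\eta$ of $g$ in $L^1$. Convolving with the law of $\varepsilon$ gives $d_{TV}\le\eta$. For $\theta\ge1$, (6) also gives $\int_\theta^\infty x^2|g|\le5\theta^2\eta$, and the moment bound follows. ∎

### A.3 Proof of Theorem 1(b) and (c)

We first make the moments in Lemma 1 exact.

**Lemma 2.** *For each $\rho_0\in(0,1)$ there are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $0<v\le1-\rho_0$ and*
$$0<J\le c\,\frac{\log(e/v)}{\sqrt{\log(1/\delta)}}.$$
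*With $\varepsilon$ as in Lemma 1, there is an independent centered $H$ of variance exactly $1-v$ such that $d_{TV}(H+\varepsilon,N(0,1))\le\delta$.*

*Proof.* Let $a^2=(1+v)/2$. Apply Lemma 1 to $\varepsilon/a$, that is, with $v'=v/a^2$ and $J'=J/a$, and call the resulting variable $H'$.

We have $v'\le\min\{2v,1-\rho_0/2\}$. On $(0,1-\rho_0/2]$, the ratio $L(v')/\log(e/v')$ is bounded away from zero. Also $\log(e/v')\ge\frac12\log(e/v)$. For small $c$ this gives $\theta\ge2\sqrt{\log(1/\delta)}$, and so $\theta^2\eta\le C\delta^{3/2}$.

Set $H=a(H'-\mathbb EH')+Z$, where $Z$ is an independent centered Gaussian variable with variance
$$1-v-a^2\operatorname{Var}H'=1-a^2+O(\delta^{3/2}).$$
This is positive for small $\delta$, because $1-a^2\ge\rho_0/2$. The sum $H+\varepsilon$ is within total variation $\eta$ of a Gaussian variable with mean $O(\delta^{3/2})$ and variance $1+O(\delta^{3/2})$. ∎

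In the rest of this section, constants have the dependence allowed in (b) or (c). In case (c), $\beta$ has order $1/\sqrt{\log n}$.

**Lemma 3 (Lattice alternatives).** *In either case, for $n\ge n_0$ and every $0<h\le c\beta$, there is $P_h\in\mathcal M(\sigma,\rho)$ with the following properties. Each arm is within total variation $n^{-2}$ of its law under $G$. The law $Q_h$ of $\Delta/s$ is supported on $h\mathbb Z$, and*
$$\big|Q_h(\{jh\})-\gamma([jh-h/2,\,jh+h/2])\big|\le Ch^3\qquad(j\in\mathbb Z).\tag{7}$$

*Proof.* Put $J=hs$. For (7) it suffices to show that $Q_h(\{jh\})=h\phi(jh)+O(h^3)$, uniformly in $j$.

**Case (b).** Use Lemma 2 with $\delta=n^{-2}$ and two independent copies of $\varepsilon$. Since $s^2=2v$, the characteristic function of $\Delta/s$ is $\exp\{-(1-\cos hu)/h^2\}$. For $|u|\le\pi/h$, it differs from $e^{-u^2/2}$ by at most $h^2u^4e^{-2u^2/\pi^2}/24$. Fourier inversion on $h\mathbb Z$ gives the claim.

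**Case (c).** We use the standard smoothing property of discrete Gaussian laws. Let $\phi_w$ be the $N(0,w)$ density, and let $\nu_w$ be the law on $J\mathbb Z$ with weights proportional to $\phi_w$. Write $\omega$ for any quantity that is $O(e^{-c/J^2})$. Poisson summation gives
$$J\sum_k\phi_w(kJ-m)=1+\omega,\qquad\operatorname{Var}\nu_w=w+\omega,$$
uniformly for real $m$ and for $w$ in a compact subset of $(0,\infty)$. Completing the square in the product below and using the first formula, we get
$$J\sum_k\phi_w(kJ)\,\phi_{w'}(y-kJ)=\phi_{w+w'}(y)(1+\omega),\tag{8}$$
uniformly in $y$.

The required error variances are $v_1=v$ and $v_0=\sigma^2-\rho\sigma$. By continuity, we can choose $w_t=v_t+\omega$ with $\operatorname{Var}\nu_{w_t}=v_t$ exactly. Take $\varepsilon_t\sim\nu_{w_t}$ and $H\sim N(0,\rho\sigma)$; if $v_0=0$, take $\varepsilon_0=0$. By (8), each arm is within total variation $\omega$ of its law under $G$, and $Q_h(\{jh\})=h\phi(jh)+\omega$. Finally, $|\omega|\le n^{-2}$ when $h\le c/\sqrt{\log n}$. ∎

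**Preparations.** For a bounded interval $I$, put $\Lambda(I)=1-\alpha+\phi(z)(|I|-2z)$. Then
$$\Lambda(I)-\gamma(I)=\int_{I\triangle[-z,z]}|\phi(x)-\phi(z)|\,dx\ge0.\tag{9}$$
Call $I$ *$d$-close* if its left and right endpoints are within $d$ of $-z$ and $z$, respectively. Let $d\le z/2$. If $I$ is not $d$-close, the symmetric difference contains an interval of length $d$ adjacent to $z$ or $-z$. Since $\phi'(\pm z)\ne0$,
$$\Lambda(I)-\gamma(I)\ge cd^2\quad\text{if $I$ is not $d$-close}.\tag{10}$$

Let $I_h$ be the union of the cells $[jh-h/2,jh+h/2]$ with $jh\in I$. If $|I|\le2z+1/\phi(z)$, summing (7) gives
$$Q_h(I)\le\gamma(I_h)+Ch^2\le\gamma(I)+Ch.\tag{11}$$

Choose a sufficiently small constant $c_1$, and set
$$k=\lceil z/(c_1\beta)\rceil,\qquad h_j=\frac z{k+j/8},\quad j=0,\dots,7.$$
Then $c_1\beta/2\le h_0\le c_1\beta$ and $h_0/2\le h_j\le h_0$. The laws of the data under $G$ and $P_{h_j}$ are within total variation $2/n$. Write $\hat I=\hat C/s$.

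**Marginal validity.** Take $h=h_6=z/(k+3/4)$ and $p=c_2h$, with $c_2$ small. We claim that every bounded interval satisfies
$$(1-p)\gamma(I)+pQ_h(I)\le\Lambda(I)-ch^2.\tag{12}$$
There are three cases.

1. Suppose $|I|>2z+1/\phi(z)$. Then $\Lambda(I)>2-\alpha$, while the left side is at most $1$.
2. Suppose $I$ is no longer than this and is not $h/5$-close. By (10) and (11), the left side is at most $\Lambda(I)-ch^2+Cph$. This suffices for small $c_2$.
3. Suppose $I$ is $h/5$-close. The lattice points next to $z$ are $z-3h/4$ and $z+h/4$. Hence $|I_h|=2z-h/2\le|I|-h/10$. By (9) and (11), for small $c_1$,
$$Q_h(I)\le\Lambda(I)-\phi(z)h/10+Ch^2\le\Lambda(I)-\phi(z)h/20.$$
Together with $\gamma(I)\le\Lambda(I)$, this gives (12).

A valid procedure has $\mathbb E_G\gamma(\hat I)\ge1-\alpha$ and $\mathbb E_GQ_h(\hat I)\ge1-\alpha-2/n$. We may assume that its expected length is finite. Taking expectations in (12) gives
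$$\phi(z)\big(\mathbb E_G|\hat I|-2z\big)\ge ch^2-2/n.$$
Since $\beta^2\ge1/\log n$, we conclude that $\mathcal E_n\ge c\beta^2$.

**Training-conditional validity.** We claim that, if $\gamma(I)\ge1-\alpha$ and $|I|\le2z+h_0/64$, then $Q_{h_j}(I)<1-\alpha$ for some $j$.

For such an interval, $\Lambda(I)-\gamma(I)\le\phi(z)h_0/64$. By (10), it is $z/65$-close when $c_1$ is small. Write its endpoints as $-A$ and $B$. Then $A/h_j$ and $B/h_j$ are within $1/64$ of $kA/z+j/8$ and $kB/z+j/8$.

Modulo $1$, one of $kA/z$ and $kB/z$ is ahead of the other by at most $1/2$. Choose $j$ so that adding $j/8$ puts the leading one in $[27/32,31/32)$. The other then lies in $[11/32,31/32)$. So the fractional parts of $A/h_j$ and $B/h_j$ sum to at least $37/32$, and
$$|I_{h_j}|\le h_j\big(\lfloor A/h_j\rfloor+\lfloor B/h_j\rfloor+1\big)\le|I|-\frac{5h_j}{32}\le2z-\frac{h_j}8.$$
By (9) and (11), $Q_{h_j}(I)\le1-\alpha-\phi(z)h_j/8+Ch_j^2<1-\alpha$. This proves the claim.

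Under $G$, a valid procedure gives $\hat I$ mass at least $1-\alpha$ under $\gamma$ and all eight $Q_{h_j}$, except with probability at most $0.45+16/n<1/2$. Its median length is therefore at least $s(2z+h_0/64)$. Hence $\mathcal E_n^{\rm tc}\ge c\beta$. ∎

### A.4 A stability lemma

**Lemma 4.** *Consider a law in $\mathcal M(\sigma,\rho)$ whose arms are each within Kolmogorov distance $\delta\in(0,1)$ of their laws under $G$. Suppose that*
$$1\le T\le T_0:=\frac{\sqrt{v\log(1/\delta)}}{2048\log(e/v)}.$$
*Then, with an absolute constant $C$,*
$$d_K\Big(\frac{\varepsilon_1}{\sqrt v},\Phi\Big)\le\frac CT,\qquad d_K\Big(\frac\Delta s,\Phi\Big)\le\frac CT,\qquad d_K\Big(\frac\Delta s-\frac UT,\Phi\Big)\le\frac C{T^2}.$$

*Proof.* Put $R=\sqrt{\log(1/\delta)}$, $r=R/8$ and $\xi=\delta^{1/3}$. Write $\sigma_0=\sigma$ and $\sigma_1=1$. The hypothesis gives $R\ge2048$, $v\ge R^{-2}$ and $T\le R$. In particular,
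$$\xi/v\le1/(16T^2).\tag{13}$$

**Step 1: truncation, following Sapogov.** Each of $H,\varepsilon_0,\varepsilon_1$ lies in $[-2,2]$ with probability at least $3/4$. Also
$$\mathbb P(|Y(t)|>2R-2)\le e^{-2(R-1)^2}+2\delta\le3\delta.$$
By independence, each of the three variables leaves $[-2R,2R]$ with probability at most $4\delta$.

Condition each of them to lie in $[-2R,2R]$, and mark the conditioned variables with a star. By Cauchy–Schwarz, their means are at most $\xi$ in absolute value. Their variances exceed the original ones by a factor of at most $1/(1-4\delta)$. The distribution function $F_t$ of $H^*+\varepsilon_t^*$ is within $9\delta$ of $\Phi(\cdot/\sigma_t)$.

For $|\zeta|\le r$, integrating by parts and splitting the integral at $|x|=4R$ gives
$$\big|\mathbb Ee^{\zeta(H^*+\varepsilon_t^*)}-e^{\sigma_t^2\zeta^2/2}\big|\le r\int e^{r|x|}\,|F_t(x)-\Phi(x/\sigma_t)|\,dx\le10R^2e^{-R^2/2}.$$
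On this disc, $|e^{\sigma_t^2\zeta^2/2}|\ge e^{-R^2/128}$. So the moment generating functions of $H^*,\varepsilon_0^*,\varepsilon_1^*$ have no zeros there. Their logarithms $K_H,K_0,K_1$, chosen to vanish at $0$, satisfy
$$K_H(\zeta)+K_t(\zeta)=\sigma_t^2\zeta^2/2+E_t(\zeta),\qquad|E_t(\zeta)|\le\xi.\tag{14}$$
Schwarz's lemma gives $|E_t(\zeta)|\le\xi|\zeta|$, and Cauchy's estimate gives $|E_1''(0)|\le2\xi/r^2$.

Let $\kappa_j$ be the cumulants of $\varepsilon_1^*$. We have $\kappa_2+\operatorname{Var}H^*=1+E_1''(0)$. Together with the upper bounds on both variances, this gives
$$|\kappa_1|\le\xi,\qquad|\kappa_2-v|\le\xi.$$

**Step 2: a bound on $K_1''$.** For real $x$, Jensen's inequality gives $K_H(x)\ge-\xi|x|$. Hence, on the disc,
$$\operatorname{Re}K_1(\zeta)\le K_1(\operatorname{Re}\zeta)\le r^2/2+\xi(1+r)\le r^2.$$
By Carathéodory's coefficient inequality, $|\kappa_j|/j!\le2r^{2-j}$. Summing the series gives $|K_1''|\le32$ on $|\zeta|\le r/2$.

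**Step 3: reflection.** Put $\ell=r/4$ and $b=\ell/(8\log(e/v))$, so that $b\sqrt v=8T_0$. Let $f(x,y)=\operatorname{Re}K_1(x+iy)$. Then $f_y=-\operatorname{Im}K_1'$, and $|f_y|\le32|y|$ on $|\zeta|\le r/2$.

Fix $y_0\in(0,b]$. On the rectangle $|x|\le\ell$, $0\le y\le y_0$, consider the harmonic function
$$w(x,y)=f(x,y)-f(x,2y_0-y)+64y_0^2\cos\Big(\frac{\pi y}{2y_0}\Big)\frac{\cosh(\pi x/(2y_0))}{\cosh(\pi\ell/(2y_0))}.$$
It vanishes on the top side. It is nonnegative on the bottom side, because $f(x,0)\ge f(x,2y_0)$. It is nonnegative on the vertical sides, because
$$|f(x,y)-f(x,2y_0-y)|\le64y_0(y_0-y),\qquad\cos\frac{\pi y}{2y_0}\ge1-\frac y{y_0}.$$
By the maximum principle $w\ge0$, so $w_y(x,y_0)\le0$. For $|x|\le b\le\ell/2$, this yields
$$\operatorname{Im}K_1'(x+iy_0)\ge-32\pi y_0\,e^{-\pi\ell/(4b)}=-32\pi y_0\,(v/e)^{2\pi}\ge-vy_0.$$

**Step 4: cumulants.** The function $K_1'(\zeta)-\kappa_1+v\zeta=\sum_{j\ge1}a_j\zeta^j$ has real coefficients. By Step 3, $\sum_ja_jb^j\sin j\vartheta\ge0$ for $0\le\vartheta\le\pi$.

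We now use Rogosinski's argument for typically real functions. Integrating against $\sin j\vartheta$ and using $|\sin j\vartheta|\le j\sin\vartheta$ gives $|a_j|b^j\le ja_1b$. Since $a_1=\kappa_2+v\le3v$,
$$|\kappa_j|/j!\le3v\,b^{2-j}\qquad(j\ge3).\tag{15}$$

**Step 5: characteristic functions.** Let $|u|\le T$, so that $|u|/s\le|u|/\sqrt v\le b/8$. By (13) and (15),
$$\Big|K_1\Big(\frac{iu}{\sqrt v}\Big)+\frac{u^2}2\Big|\le\frac{|u|+u^2}{8T^2}+\frac{|u|^3}{2T}.\tag{16}$$

Next let $\Delta^*=\varepsilon_1^*-\varepsilon_0^*$ and $y=u/s$. Both identities in (14) contain the same $K_H$. Subtracting them gives
$$\log\mathbb Ee^{iu\Delta^*/s}=K_1(iy)+K_1(-iy)+(1-\sigma^2)y^2/2+(E_0-E_1)(-iy).$$
The odd cumulants cancel. Using $s^2=2v-(1-\sigma^2)$, we obtain
$$\Big|\log\mathbb Ee^{iu\Delta^*/s}+\frac{u^2}2\Big|\le2\xi|y|+\xi y^2+\frac{7vy^4}{b^2}\le\frac{|u|+u^2+u^4}{8T^2}.\tag{17}$$

**Step 6: inversion.** Esseen's inequality (Feller, 1971, XVI.3) states that, for any variable $W$ and any $S>0$,
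$$d_K(W,\Phi)\le\frac1\pi\int_{-S}^S\frac{|\mathbb Ee^{iuW}-e^{-u^2/2}|}{|u|}\,du+\frac4S.$$
The bound in (16) is at most $1/8+u^2/4$ for $|u|\le T/4$. The same holds for (17) when $|u|\le T$. Use $|e^x-1|\le|x|e^{|x|}$, with $S=T/4$ and $S=T$ respectively. This proves the first two assertions for the starred variables.

The characteristic function $\psi$ of $U$ vanishes outside $[-1,1]$ and satisfies $|1-\psi(u)|\le6u^2$. Hence, for all real $u$,
$$\big|\psi(u/T)\,\mathbb Ee^{iu\Delta^*/s}-e^{-u^2/2}\big|\le\frac C{T^2}(|u|+u^4)e^{-u^2/4}.$$
Letting $S\to\infty$ proves the third assertion for the starred variables. Removing the conditioning costs at most $8\delta\le T^{-2}$. ∎

### A.5 Proof of Theorem 1(a)

Fix a law in $\mathcal M^+(\sigma,\rho)$, with its own parameters $s'\le s$ and $v'\le v$. The Chebyshev interval has coverage at least $1-\alpha/2$. If $\beta>\beta_0$, it is always returned, and its relative excess length is a constant that is at most $C\beta^2$. So assume $\beta\le\beta_0<1$. Put $\delta=n^{-1/4}$ and $a=z\sqrt{\alpha/2}<1$.

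**Case 1: both arms are within Kolmogorov distance $\delta$ of their laws under $G$.** We show that the intervals returned on passing have coverage at least $1-\alpha$. This suffices, because $U$ and the new unit are independent of the data.

Suppose first that $s'\ge as$. Then $v'\ge s'^2/2\ge a^2v/2$. We can therefore choose $A_1=A_1(\alpha)$ so that the value of $T_0$ for this law is at least $1/(A_1\beta)$. Require $A_1\beta_0\le a/4$. Then
$$T=\frac{s'}{sA_1\beta}\in\Big[\frac a{A_1\beta},\frac1{A_1\beta}\Big]\subset[1,T_0].$$
Since $(\Delta-sA_1\beta U)/s'=\Delta/s'-U/T$ and $s\ge s'$, Lemma 4 bounds the two coverages below by
$$2\Phi(z+A_2\beta^2)-1-2C(A_1\beta/a)^2\qquad\text{and}\qquad2\Phi(z+A_2\beta)-1-2CA_1\beta/a.$$
Choose $A_2=C(A_1/a)^2/\phi(z+1)$, taking $A_1\ge1$, and require $A_2\beta_0\le1$. Both expressions are then at least $1-\alpha$.

If instead $s'<as$, Chebyshev's inequality bounds both miscoverage probabilities by
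$$(a^2+12A_1^2\beta^2)/z^2\le2a^2/z^2=\alpha.$$

**Case 2: some arm is farther than $\delta$ from its law under $G$.** An empirical distribution function deviates from the true one by more than $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). So the data pass with probability at most $2e^{-\sqrt n/2}$. For $n\ge n_0$ this is at most $\min\{\alpha/2,0.05\}$, and both forms of validity follow.

**Length.** Under $G$, the data fail to pass with probability at most $4e^{-\sqrt n/2}$. For $n\ge n_0$, this is less than both $1/2$ and $\beta^2$. The bounds on the mean and median lengths follow. ∎

### A.6 Proof of Theorem 2

For the upper bound, take $H=X_2$ and let $\varepsilon_0,\varepsilon_1$ be independent copies of $X_1$. This law belongs to $\mathcal M(1,1-v)$. If $T_0\ge1$, apply the first assertion of Lemma 4 with $T=T_0$. If $T_0<1$, the bound holds because $d_K\le1$.

For the lower bound, use Lemma 2 with $\rho_0=1/2$ and $J=c\log(e/v)/\sqrt{\log(1/\delta)}$. Set $X_1=\varepsilon$ and $X_2=H$, so that (3) holds. The variable $X_1/\sqrt v$ lies on a shifted lattice with spacing $h=J/\sqrt v$. Its distribution function is therefore constant on an open interval of length $h$ whose closure contains $0$. On that interval, $\Phi$ increases by at least $\Phi(h)-1/2$. Hence
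$$d_K(X_1/\sqrt v,\Phi)\ge\tfrac12\big(\Phi(h)-\tfrac12\big)\ge c\min\{1,h\}.\qquad∎$$
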